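# Equilibrium Liquidity Trading

Claude

*Autonomous unpublished manuscript*

**Abstract.** Small liquidity traders who differ in risk aversion arrive in a stationary Gaussian market for one asset. Each takes a linear price impact as given and chooses the deterministic schedule that minimizes the mean and variance of his costs. Market makers move the price, at a given volatility, in proportion to the surprise in the resulting order flow. We prove that an equilibrium with bounded impact and finite-variance flow exists if and only if the tail of the size-weighted distribution of risk aversion, raised to the power 3/2, is integrable at zero. The equilibrium is unique. Impact decays as a mixture of exponentials, manipulation loses money, and every trader's orders decline over time. The price rule of Huberman and Stanzl arises exactly when all traders are equally risk-averse, and no other linear rule with finitely many state variables is ever an equilibrium. Impact decays like a power with exponent $\beta\in(0,1/2)$ if and only if risk aversion follows a power law at zero with exponent $2\beta/(1+\beta)$.

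## 1. Introduction

How does the price respond to a trade in a market where everybody executes optimally? A portfolio manager who splits an order treats the price impact as given. Market makers, however, react to the part of the order flow that they did not expect, and what they expect depends on how managers split their orders. Impact determines the schedules, and the schedules determine impact.

Huberman and Stanzl (2005) solve the first half of this problem. Their trader faces a price-impact slope $\lambda$ and a speed of price reversion $\alpha$, and he trades more at the start than at the end. In their Section 6.2 they point out that relating these parameters to the pace of trading calls for a model that determines all of them together. This paper builds such a model and solves it for every distribution of risk aversion.

Traders with the Huberman–Stanzl objective arrive at every date. They have no deadline and pay no fixed fees, so risk aversion alone limits their patience. Each is too small to alter the statistics of the order flow. Market makers set a martingale price of given volatility. We assume that impact is linear, time-invariant and bounded, but impose nothing on its sign or on the way it decays.

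The main result is a necessary and sufficient condition for equilibrium, together with uniqueness. Let $T(r)$ be the variance of the net demand that arrives per period from traders whose risk aversion exceeds $r$. An equilibrium exists if and only if $\int_0^1T(r)^{3/2}dr<\infty$. Two properties that the execution literature usually assumes then follow: impact decays as a mixture of exponentials, and price manipulation in the sense of Huberman and Stanzl (2004) is unprofitable. No buyer ever sells, and all traders reduce their orders over time.

The model also delimits the Huberman–Stanzl price rule. With identical risk aversion it is the equilibrium, and $\alpha$ and $\lambda$ have closed forms. With any heterogeneity, no finite sum of exponentials describes the decay of impact.

Finally, the model connects the long memory of order flow to preferences. If $T(r)$ is asymptotically proportional to $r^{-\nu}$ at zero, with $0<\nu<2/3$, then impact decays with exponent $\nu/(2-\nu)$. The autocovariance of the flow decays with exponent $(2-3\nu)/(2-\nu)$.

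Section 2 recalls the evidence and Section 3 defines equilibrium. Section 4 presents the main theorem, Section 5 treats long memory, and Section 6 studies costs and identification. Related work is discussed in Section 7, and Section 8 concludes. The Appendix contains the proofs.

## 2. Persistent Order Flow

Signed order flow in equity markets is positively autocorrelated, and its autocorrelation decays roughly like a power of the lag with exponent below one (Bouchaud et al., 2004; Lillo and Farmer, 2004). At intraday horizons, most of this persistence comes from order splitting (Tóth et al., 2015). Price changes are nevertheless nearly unpredictable. The impact of a trade must therefore fade at just the rate that offsets the trades expected to follow it. A theory of that rate needs a theory of why traders split their orders as they do.

## 3. The Equilibrium Problem

One asset is traded at dates $n\in\mathbb Z$. We identify a sequence $(a_n)_{n\ge0}$ with its generating function $a(z)=\sum a_nz^n$.

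An *impact kernel* is a bounded real sequence $G=(G_n)_{n\ge0}$. A trader who arrives at date 0 and submits orders $q_0,q_1,\dots$ pays the prices

$$p_n=p_n^0+\sum_{k=0}^nG_{n-k}q_k. \tag{1}$$

Here $p^0$, the price without him, is a driftless Gaussian random walk with variance $\bar\sigma^2$ per period. The time-independent price rule of Huberman and Stanzl is the case $G_0=\lambda$ and $G_n=(1-\alpha)\lambda$ for $n\ge1$.

A *schedule* is an absolutely summable real sequence $f$ with $\sum f_n=1$. A trader who must buy $Q$ shares submits $q_n=Qf_n$, and $x_n=\sum_{k\ge n}f_k$ is the fraction outstanding before date $n$. Marking unexecuted shares to $p^0$, his cost relative to the arrival price $p^0_{-1}$ is

$$X=Q^2I(f)+Q\sum_{n\ge0}x_n(p^0_n-p^0_{n-1}),\qquad I(f)\equiv\sum_{n\ge k\ge0}G_{n-k}f_nf_k .$$

With risk aversion $R$ he minimizes $\mathbb E[X]+\frac R2\mathrm{Var}[X]=Q^2[J_r(f)+r/2]$, where $r=R\bar\sigma^2$ and

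$$J_r(f)\equiv I(f)+\frac r2\sum_{n\ge1}x_n^2. \tag{2}$$

We call $r$ the trader's *type*. Type $r=\infty$ trades at once, so that $f^\infty=(1,0,0,\dots)$. This type plays the role of the usual noise trader.

The population is a nonzero $\sigma$-finite measure $\mu$ on $(0,\infty]$. The net demand $Z_t(U)$ that arrives at date $t$ from types in a set $U$ of finite measure is normal with mean zero and variance $\mu(U)$. Demands are independent across dates and disjoint sets. Thus $\mu$ weights each type by its squared order sizes. Put

$$T(r)\equiv\mu((r,\infty]),\qquad m\equiv\mu((0,\infty]).$$

We allow $m=\infty$, which describes very large demands from very patient investors.

If type $r$ uses the schedule $f^r$, the aggregate order flow is

$$y_n=\sum_{t\le n}\int f^r_{n-t}\,Z_t(dr). \tag{3}$$

When its variance $\int\sum_n(f_n^r)^2\mu(dr)$ is finite, $y$ is stationary and purely nondeterministic. Its spectral density is $S=\int|f^r(e^{i\omega})|^2\mu(dr)$. It has the Wold representation $y_n=\sum_{k\ge0}h_ke_{n-k}$, where $h_0>0$ and $e_n$ is the standardized surprise in $y_n$. The function $h$ is outer in the Hardy space $H^2$, and $|h|^2=S$ almost everywhere on the unit circle.

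Market makers set

$$p_n-p_{n-1}=\sigma e_n+\varepsilon_n, \tag{4}$$

where $\sigma>0$ is given and $\varepsilon$ is independent Gaussian white noise that represents public news. Hence $\bar\sigma^2=\sigma^2+\sigma_\varepsilon^2$. Additional orders $q(z)$ change the computed surprises by $q(z)/h(z)$. The kernel implied by (4) therefore satisfies

$$(1-z)\,G(z)\,h(z)=\sigma,\qquad |z|<1. \tag{5}$$

DEFINITION. An *equilibrium* is an impact kernel $G$ and a measurable family of schedules $f^r$ such that $f^r$ minimizes $J_r$ for $\mu$-almost every finite $r$, the flow (3) has finite variance, and (5) holds. Families that agree $\mu$-almost everywhere are identified.

REMARK 1. Rule (4) has an adverse-selection foundation when $m<\infty$. Let $Z_n$ be the total demand arriving at date $n$, and let the asset's value change by $\theta Z_n+\varepsilon_n$. Competitive market makers then revise the price by $\varepsilon_n+\theta\sum_{t\le n}\mathrm{Cov}(Z_t,e_n)\,e_n$. These covariances are the coefficients of $\int f^r(z)\mu(dr)/h(z)$. In the equilibrium below they are absolutely summable with sum $m/\sqrt m$, so (4) holds with $\sigma=\theta\sqrt m$. For $m=\infty$ we take (4) as a primitive. The Appendix shows that the equilibrium kernel is then the limit, at fixed $\sigma$, of those obtained by deleting the most patient types.

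REMARK 2. Deterministic schedules are fully optimal for a trader with exponential utility, by the argument of Schied, Schöneborn and Tehranchi (2010). Let $x_n$ be predictable and let $\sum x_n^2$ be bounded by a constant. Then $\mathbb E[e^{RX}]$ is the expectation of $\exp\{RQ^2[J_r(f)+r/2]\}$ under an equivalent probability measure, so adapting to prices cannot help. We do not consider mean-variance traders who can commit to adaptive strategies (Lorenz and Almgren, 2011).

## 4. Equilibrium Trade Execution

A sequence is *completely monotone* if it has the form $\int_{[0,1]}a^n\varrho(da)$ for a finite positive measure $\varrho$, with $0^0=1$. For an impact kernel, mass at $a=0$ is temporary impact and mass at $a=1$ is permanent impact. We begin with the general result and then turn to special cases.

THEOREM 1. *An equilibrium exists if and only if*

$$\int_0^1T(r)^{3/2}\,dr<\infty. \tag{6}$$

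*In that case it is unique and has the following properties.*

*(i) The kernel is completely monotone, and $G_n\to\sigma/\sqrt m$, which is zero if $m=\infty$.*

*(ii) Every absolutely summable sequence of trades satisfies $I(q)\ge\frac12G_0\sum q_n^2$. In particular, every nonzero round trip has a positive expected cost.*

*(iii) Each finite type has a unique optimal schedule. It is completely monotone, strictly positive and strictly decreasing. If $r<r'$, then $x_n^r\ge x_n^{r'}$ for all $n$.*

*(iv) The autocovariances of the order flow form a completely monotone sequence.*

Condition (6) holds whenever $m<\infty$. Uniqueness holds among all bounded kernels, including those that change sign or admit manipulation.

### 4.1. IDENTICAL TRADERS

PROPOSITION 1. *Let all traders have type $r$, and put $\theta=\sigma/\sqrt m$. The equilibrium kernel is $G_0=\lambda$ and $G_n=(1-\alpha)\lambda$ for $n\ge1$, where*

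$$\alpha=\sqrt{1+\frac{r^2}{4\theta^2}}-\frac r{2\theta},\qquad \lambda=\frac{\theta}{1-\alpha}, \tag{7}$$

*with $\alpha=0$ if $r=\infty$. The schedule is $f_n=(1-\alpha)\alpha^n$, and the order flow is a first-order autoregression with coefficient $\alpha$.*

The speed of price reversion, the fraction of a remaining order that is carried forward, and the autocorrelation of the flow are thus the same number. In their Section 7, Huberman and Stanzl let the other traders' volume have an arbitrary autocorrelation $\rho$. They observe that a risk-neutral trader ignores this volume when $\rho=\alpha$. Equilibrium selects exactly that case.

Formula (7) also shows how impact depends on the frequency of the market. Let dates be $\Delta$ apart and let $m$, $\sigma^2$ and $\sigma^2_\varepsilon$ be proportional to $\Delta$. Then $\theta$ is fixed and $r=r_1\Delta$ for a constant $r_1$. As $\Delta\downarrow0$,

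$$1-\alpha\sim\frac{r_1\Delta}{2\theta},\qquad\lambda\sim\frac{2\theta^2}{r_1\Delta}.$$

Temporary impact becomes proportional to the rate of trading, as in Almgren and Chriss (2000), and its coefficient is $2\theta^2/r_1$.

### 4.2. THE EQUILIBRIUM EQUATION

In general the population enters through the function

$$F(u)\equiv\int\frac{\mu(dr)}{1+u/r}. \tag{8}$$

The kernel enters through $W\equiv2|1-z|^2\,\mathrm{Re}\,G(z)$, $z=e^{i\omega}$, which measures the cost of letting a position oscillate at frequency $\omega$.

PROPOSITION 2. *Under (6), the equilibrium kernel is the only nonzero completely monotone solution of*

$$|1-z|^2\,|G(z)|^2\,F(W)=\sigma^2,\qquad|z|=1,\ z\ne1. \tag{9}$$

*The spectral density of the flow is $F(W)$, and the schedules are*

$$f^r(z)=\exp\left\{-\frac1{4\pi}\int_{-\pi}^{\pi}\frac{e^{i\omega}+z}{e^{i\omega}-z}\,\log\Big(1+\frac Wr\Big)d\omega\right\}. \tag{10}$$

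Equation (9) explains the exponent 3/2. It implies $W\sqrt{F(W)}\le2\sigma|\omega|$, so martingale pricing makes slow trading cheap. The spectral density at $\omega>0$ is therefore at least $F(u)$, where $u\sqrt{F(u)}=2\sigma\omega$. This bound is integrable in $\omega$ only if $F^{3/2}$ is integrable at zero, which amounts to (6). The Appendix shows that there is no other obstruction.

### 4.3. HETEROGENEOUS TRADERS

A linear, time-invariant price rule can be written with finitely many state variables exactly when $G(z)$ is a rational function. One might expect finitely many types to produce such a rule. This fails already with two types.

THEOREM 2. *Under (6), the equilibrium $G(z)$ is rational if and only if $\mu$ is concentrated at one point.*

The Huberman–Stanzl rule is consequently the only finite-state equilibrium rule of this model. In particular, no population supports the exponential resilience of Obizhaeva and Wang (2013), that is, $G_n=c_0+c_1a^n$ with $c_1\ne0$ and $0<a<1$.

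## 5. Patient Traders and Long Memory

THEOREM 3. *Suppose that $T(r)\sim Cr^{-\nu}$ as $r\downarrow0$, where $C>0$ and $0<\nu<2/3$. Put*

$$\beta=\frac{\nu}{2-\nu},\qquad A=\frac{C\pi\nu}{\sin\pi\nu},\qquad B=A^{(1+\beta)/2}\Big(2\sigma\sin\frac{\pi\beta}2\Big)^{-\beta}.$$

*Then the equilibrium satisfies, as $n\to\infty$,*

$$G_n\sim\frac{\sigma\,n^{-\beta}}{B\,\Gamma(1-\beta)},\qquad \mathrm{Cov}(y_0,y_n)\sim\frac{B^2\,\Gamma(1-2\beta)}{\Gamma(\beta)\Gamma(1-\beta)}\,n^{-(1-2\beta)}. \tag{11}$$

*Let $N_r$ be the execution date of a randomly chosen share of type $r$, so that $\mathbb P(N_r=n)=f_n^r$. As $r\downarrow0$, the variable $r^{1-\nu/2}N_r$ converges in law to a positive and finite limit.*

*Conversely, if an equilibrium has $G_n\sim cn^{-\beta}$ with $c>0$ and $0<\beta<1/2$, then $T(r)\sim Cr^{-2\beta/(1+\beta)}$ as $r\downarrow0$ for some $C>0$.*

The relation between the two exponents in (11) is due to Bouchaud et al. (2004) and follows from martingale pricing alone. That relation leaves one exponent free, and optimal execution determines it. For example, a flow autocovariance that decays like $n^{-1/2}$ corresponds to $\nu=2/5$. The execution horizons of patient traders are then proportional to $R^{-4/5}$, compared with $R^{-1/2}$ under a fixed Huberman–Stanzl rule.

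## 6. Analysis of Trading Costs

PROPOSITION 3. *Fix $\sigma$ and $m<\infty$.*

*(i) The aggregate expected impact cost per period, $\int I(f^r)\mu(dr)$, equals $\sigma\sqrt m$ for every distribution of risk aversion.*

*(ii) If population 1 is more patient than population 2, in the sense that $T_1\le T_2$, then $G_0^{(1)}\ge G_0^{(2)}$.*

Each trader of finite type gains by splitting his order, but traders as a group gain nothing. If all of them traded at once, their total impact cost would be the same and they would bear no risk from delay. Patience makes the flow more persistent, so market makers read more into each surprise and the immediate impact rises.

Huberman and Stanzl suggest inferring a manager's risk aversion from his trades. In equilibrium the whole distribution can be inferred from anonymous data.

PROPOSITION 4. *The constant $\sigma$ and the autocovariances of the equilibrium order flow determine $\mu$. So do $\sigma$ and the equilibrium kernel.*

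## 7. Extant Literature

One line of work takes impact as given and derives schedules. It includes Almgren and Chriss (2000), Huberman and Stanzl (2005) and Obizhaeva and Wang (2013). Alfonsi, Schied and Slynko (2012) show that convex decreasing kernels exclude sales during a buy program, and Alfonsi and Schied (2013) study completely monotone kernels. Theorem 1 derives these shape restrictions from equilibrium.

A second line takes the flow as given and derives impact. Pricing the surprise in order flow goes back to Hasbrouck (1991) and Madhavan, Richardson and Roomans (1997). Bouchaud et al. (2004), Jaisson (2015) and Jusselin and Rosenbaum (2020) develop the consequences of persistent flow, and (5) is taken from this literature. Lillo, Mike and Farmer (2005) and Farmer et al. (2013) obtain power laws from the distribution of order sizes under a prescribed execution rule. Bonart (2026) stresses that impact must adapt to the flow and derives this adaptation from arbitrage, with the trader's flow exogenous.

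The closest papers combine optimization and price formation. Vayanos (2001) and Kyle, Obizhaeva and Wang (2018) obtain gradual trading and endogenous impact with one large trader and with symmetric large traders, respectively. Choi, Larsen and Seppi (2019) add a trader with a fixed target to an insider model, give sufficient conditions for equilibrium, and compute solutions numerically. Vodret et al. (2021) derive an impact kernel in a stationary insider model with an exogenous autocovariance of liquidity trades. They solve the general case numerically and leave uniqueness open. Leclère and Rosenbaum (2026) find equilibrium positions of agents with heterogeneous forecast horizons for a given kernel. Our model has no strategic insider. To our knowledge, it is the first in which both the kernel and the schedules of an arbitrarily heterogeneous population are endogenous and existence and uniqueness are proved.

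Two mathematical ideas are borrowed. Lemma 1 is a discrete counterpart of the complete monotonicity of Wiener–Hopf factors (Rogers, 1983; Kwaśnicki, 2011). Equation (9) is a nonlinear Riemann–Hilbert problem, and the use of topological arguments for such problems follows Shnirel'man (1972) and Forstnerič (1988). Our boundary condition can degenerate at zero frequency, so we give a direct proof.

## 8. Concluding Remarks

In the stationary market studied here, optimal execution and martingale pricing together determine the price impact of a trade at every lag. Identical traders produce the Huberman–Stanzl rule, while a power-law population of patient traders produces long memory. Declining order sizes survive in every equilibrium.

Several questions remain. Impact is linear in order size by assumption, so the model does not address its observed concavity. Fixed fees, which govern the number of trades in Huberman and Stanzl (2005), would make schedules depend on order size. With several assets, (9) becomes a matrix equation, to which our uniqueness argument does not apply.

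## Appendix

Let $\mathbb D$ be the open unit disk and $\mathbb T$ its boundary. For $z=e^{i\omega}$ put $v=|1-z|$ and $\xi=v^2=2-z-1/z$. We use standard facts about Hardy spaces (Duren, 1970). In particular, an analytic function with positive real part is outer. An outer function with $h(0)>0$ satisfies

$$h(z)=\exp\left\{\frac1{4\pi}\int_{-\pi}^\pi\frac{e^{i\omega}+z}{e^{i\omega}-z}\log|h(e^{i\omega})|^2d\omega\right\}. \tag{12}$$

Let $\mathcal S$ be the class of nonzero Stieltjes functions $g(s)=\int_{[0,\infty]}\frac{1+t}{s+t}\varrho(dt)$, where $\varrho$ is a finite positive measure. We use the following facts (Schilling, Song and Vondraček, 2012, Chapters 2, 6 and 7).

(S1) A function $g$ is in $\mathcal S$ if and only if it is analytic off $(-\infty,0]$, positive on $(0,\infty)$, and $\mathrm{Im}\,s\cdot\mathrm{Im}\,g(s)\le0$.

(S2) If $g,k\in\mathcal S$, then $1/(sg(s))$ and $g(sk(s))$ are in $\mathcal S$.

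(S3) Each $g\in\mathcal S$ equals $g(1)\exp\int_0^\infty\big(\frac1{s+t}-\frac1{1+t}\big)\phi(t)dt$ for a measurable $\phi$ with $0\le\phi\le1$.

(S4) The function $g$ determines $\varrho$. If $g$ continues analytically, with real values, across an interval $(-t_2,-t_1)$ of the negative axis, then $\varrho((t_1,t_2))=0$.

Let $\mathcal H$ consist of the generating functions $\int_{[0,1]}(1-az)^{-1}\varrho(da)$ of nonzero completely monotone sequences. The substitution $t=(1-a)/a$ shows that $h\in\mathcal H$ if and only if $s\mapsto h(1-s)$ is in $\mathcal S$. By (S2), relation (5) makes $G\in\mathcal H$ equivalent to $h\in\mathcal H$. On $\overline{\mathbb D}\setminus\{1\}$, each $h\in\mathcal H$ is continuous and satisfies $\mathrm{Re}\,h\ge h(0)/2$ and $|(1-z)h|\le2h(0)$. In particular it is outer.

LEMMA 1. *For each $g\in\mathcal S$ there is a unique $h\in\mathcal H$, called the factor of $g$, with $|h|^2=g(\xi)$ on $\mathbb T\setminus\{1\}$. Moreover, $(\sum h_n)^2=g(0+)$.*

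*Proof.* Take $\phi$ from (S3), put $t(a)=(1-a)^2/a$, and for $c>0$ define

$$h(z)=c\,\exp\int_0^1\phi(t(a))\frac{z}{1-az}\,da. \tag{13}$$

This function is analytic off $[1,\infty)$ and positive on $(-\infty,1)$. For $\mathrm{Im}\,z>0$ we have $0\le\arg h(z)\le-\arg(1-z)<\pi$. Hence $h\in\mathcal H$ by (S1).

On $\mathbb T$ we have $\xi+t(a)=|1-az|^2/a$, so

$$\frac{\partial}{\partial a}\log(\xi+t(a))=-2\,\mathrm{Re}\frac z{1-az}-\frac1a .$$

Substituting $t=t(a)$ in (S3) shows that $\log g(\xi)-\log|h|^2$ is constant on $\mathbb T\setminus\{1\}$. Choose $c$ to make it zero. Uniqueness follows from (12).

If $\sum h_n<\infty$, the last claim follows by continuity at $z=1$. If $g(0+)<\infty$, then $h$ is bounded by (12), so $\sum h_n<\infty$. Otherwise both sides are infinite. □

We next record some identities that hold for every bounded kernel. Define two-sided sequences by

$$K_0=2G_0,\qquad K_n=G_{|n|}\ \ (n\neq0),\qquad w_n=2K_n-K_{n-1}-K_{n+1}.$$

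Let $w^r=w+r\mathbf 1_0$, where $\mathbf 1_0$ is the unit mass at zero. Then $I(f)=\frac12\sum_{n,k} K_{n-k}f_nf_k$. Comparing coefficients gives

$$P(z)\equiv w_0+2\sum_{n\ge1}w_nz^n=\frac2z\big[G_0(1-z^2)-(1-z)^2G(z)\big]. \tag{14}$$

Thus $\mathrm{Re}\,P=2\xi\,\mathrm{Re}\,G=W$ wherever $G$ has a boundary value.

Let $f$ and $f+g$ be schedules with finite $J_r$, and put $\chi_n=\sum_{k\ge n}g_k$. Summation by parts yields

$$J_r(f+g)-J_r(f)=\sum_{n\ge1}d_n\chi_n+I(g)+\frac r2\sum_{n\ge1}\chi_n^2, \tag{15}$$

where $d_n=(K*f)_n-(K*f)_{n-1}+rx_n$. The boundary term vanishes because $K*f$ is bounded and $\chi_n\to0$. Note that $d_n-d_{n+1}=(w^r*f)_n$.

If $G\in\mathcal H$ has mixing measure $\varrho$, then $w$ is absolutely summable, and $W$ is the following function of $\xi$:

$$W(\xi)=\xi\int\Big(1+\frac{1-a^2}{(1-a)^2+a\xi}\Big)\varrho(da),\qquad G_0\,\xi\le W\le4G_0\,v\ \text{ on }\mathbb T. \tag{16}$$

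It is strictly increasing, and $W(\xi)/\xi\in\mathcal S$. By (S2), $g\circ W\in\mathcal S$ for every $g\in\mathcal S$. Also, $K_n=G_0\mathbf 1_0(n)+\int a^{|n|}\varrho(da)$, and each sequence $a^{|n|}$ is positive semidefinite. Hence

$$I(q)\ge\tfrac12G_0\sum q_n^2. \tag{17}$$

LEMMA 2. *Let $G\in\mathcal H$ and $0<r<\infty$. The factor $f^r$ of $r/(r+W)$ is the unique minimizer of $J_r$. These schedules have the properties in Theorem 1(iii).*

*Proof.* By Lemma 1, $f=f^r$ is a probability distribution. Let $N,N'$ be independent with this law. The characteristic function of $N-N'$ is $r/(r+W)\ge1-4G_0|\omega|/r$. The standard tail inequality for characteristic functions gives

$$f_0x_n\le\mathbb P(|N-N'|\ge n)\le\frac n2\int_{-2/n}^{2/n}\frac{4G_0|\omega|}{r}d\omega=\frac{8G_0}{rn}.$$

So $J_r(f)$ is finite.

On $\mathbb T$ we have $(r+W)f=r/\bar f$. Since $1/f$ is analytic in $\mathbb D$ and continuous on its closure, $(w^r*f)_n=0$ for $n\ge1$. Thus $d_n$ is constant. It tends to zero, because $G_n$ converges and $x_n\to0$. Equations (15) and (17) now show that $f$ is the unique minimizer.

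The mixing measure of $f$ has no mass at 1, since $f$ is summable. It is not concentrated at 0, since $|f|$ is not constant on $\mathbb T$. Hence $f_n$ is strictly positive and strictly decreasing.

For $r<r'<\infty$, the function $\frac r{r'}\big(1+\frac{r'-r}{r+W}\big)$ is in $\mathcal S$ and equals 1 at zero. Its factor $k$ is a probability distribution, and $f^r(z)=k(z)f^{r'}(z)$ by (12). Therefore $x^r_n\ge x_n^{r'}$. The case $r'=\infty$ is immediate. □

Fubini's theorem gives

$$F(u)=\int_0^\infty\frac{T(ut)}{(1+t)^2}dt\ \ge\ \frac{T(u)}2. \tag{18}$$

In $L^{3/2}(0,1)$, the norm of $u\mapsto T(ut)$ is at most $\max(1,t^{-2/3})$ times that of $T$. By (18) and Minkowski's inequality, (6) is equivalent to $\int_0^1F^{3/2}du<\infty$.

If $F$ is finite at one positive point, it is finite on $(0,\infty)$ and belongs to $\mathcal S$. In that case

$$\Psi(u)\equiv uF(u)\qquad\text{and}\qquad b(u)\equiv u\sqrt{F(u)}$$

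are continuous and strictly increasing on $(0,\infty)$ and tend to zero at zero. Moreover, $b$ is unbounded. At any point of $\mathbb T\setminus\{1\}$ where (5) holds and $|h|^2=F(W)$, we have

$$b(W)=2\sigma v\cos(\arg G). \tag{19}$$

For $h\in\mathcal H$, define $G$ by (5) and let $\Phi(h)$ be the factor of $F\circ W$.

LEMMA 3. *If $F$ is finite on $(0,\infty)$, then $\Phi$ has a fixed point.*

*Proof.* Put $c=h(0)$. By (16), $\sigma\xi/c\le W\le8\sigma/c$ on $\mathbb T$. Also, $\min(1,1/u)\le F(u)/F(1)\le\max(1,1/u)$. Hence

$$F(1)\min\Big(1,\frac c{8\sigma}\Big)\le F(W)\le F(1)\max\Big(1,\frac c\sigma\Big)\frac4\xi. \tag{20}$$

Since $\int_{-\pi}^\pi\log\xi\,d\omega=0$, formula (12) gives

$$F(1)\min\Big(1,\frac c{8\sigma}\Big)\le\Phi(h)(0)^2\le4F(1)\max\Big(1,\frac c\sigma\Big). \tag{21}$$

For small $c_1>0$ and large $c_2$, the map $\Phi$ therefore preserves $\{h\in\mathcal H:c_1\le h(0)\le c_2\}$. This set is convex. It is compact for locally uniform convergence in $\mathbb D$, by weak compactness of the mixing measures.

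If $h_j\to h$ in this set, the mixing measures of the corresponding kernels converge weakly. Hence $W_j\to W$ pointwise on $(0,4]$. By (12), (20) and dominated convergence, $\Phi(h_j)\to\Phi(h)$. The Schauder–Tychonoff theorem completes the proof. □

LEMMA 4. *At any fixed point of $\Phi$, the function $S=F\circ W$ is integrable on $\mathbb T$ if and only if (6) holds.*

*Proof.* Only small $\omega>0$ matter, so let $0<v\le1$. Put $\psi=\omega/2+\arg h(e^{i\omega})$, which lies in $(0,\pi/2]$. Then $\arg G=\pi/2-\psi$, and (19) becomes

$$b(W)=2\sigma v\sin\psi. \tag{22}$$

Let $\phi$ represent $S$ as in (S3), and put $\kappa=-\xi S'(\xi)/S(\xi)$. From (S3) and (13),

$$\kappa=\int_0^\infty\frac{\xi\,\phi(t)\,dt}{(\xi+t)^2},\qquad\arg h=\int_0^\infty\frac{\sin\omega\;\phi(t)\,dt}{(\xi+t)\sqrt{t(t+4)}}.$$

We have $\xi\sqrt{t(t+4)}/(\xi+t)\le\xi+v\le2v$ and $\sin\omega\ge\sqrt3\,v/2$. Therefore

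$$\kappa\le\frac4{\sqrt3}\,\psi\le4\sin\psi. \tag{23}$$

For a positive, continuous, nonincreasing function $k$, the integrals $\int k\,du$ and $\int u\,|dk|$ converge at zero together, by Fubini's theorem. Thus (6) is equivalent to finiteness of

$$L\equiv\int_{0<v\le1}b(W)\,|dS|=\frac23\int_0^{W(1)}u\,\big|d(F^{3/2})\big|.$$

By (22), $L\le2\sigma\int v\,|dS|$, which is finite if $S$ is integrable.

Conversely, $|dS|=2\kappa S\,dv/v$, so (22) and (23) give $L\ge\sigma\int_0^1\kappa^2S\,dv$. Integration by parts yields

$$\int_\epsilon^1S\,dv\le S(1)+\int_\epsilon^12\kappa S\,dv\le S(1)+\int_\epsilon^1\Big(\frac12+2\kappa^2\Big)S\,dv .$$

Hence $\int_0^1S\,dv\le2S(1)+4L/\sigma$. □

We now consider arbitrary equilibria. Let $r_0$ be the infimum of the support of $\mu$. When $r_0<\infty$, extend $F$ to $[-r_0,0]$ by (8), allowing the value $+\infty$.

LEMMA 5. *Suppose that $\mu((0,\infty))>0$, and let $G$ be the kernel of any equilibrium. Then $F$ is finite on $(0,\infty)$, and $G$ extends continuously to $\overline{\mathbb D}\setminus\{1\}$. The function $W$ extends continuously to $\mathbb T$, vanishes at $z=1$, and is at least $-r_0$. Everywhere on $\mathbb T\setminus\{1\}$,*

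$$\xi|G|^2=\sigma^2/F(W). \tag{24}$$

*Proof.* Let $f$ minimize $J_r$ for a finite $r$. Apply (15) with $\chi$ finitely supported in $\{1,2,\dots\}$. The first-order condition gives $d_n=0$, so $(w^r*f)_n=0$ for $n\ge1$.

The quadratic part of (15) equals $\frac12\sum w^r_{n-k}\chi_n\chi_k$ and must be nonnegative. By Herglotz's theorem, $w^r$ is the sequence of Fourier coefficients of a positive measure $M_r$ on $\mathbb T$. By (14) and Fatou's theorem, its absolutely continuous part has density $r+W$ with respect to $d\omega/2\pi$. Here $W$ is defined almost everywhere through the boundary values of $h$.

Put $\gamma_n=\sum_kf_kf_{k+n}$, where $f_k=0$ for $k<0$. The sequence $(w^r*\gamma)_n=\sum_{k\ge0}f_k(w^r*f)_{n+k}$ is symmetric and vanishes for $n\ge1$. It therefore equals $c\mathbf 1_0$ for some $c$. Summing over $|n|\le N$ gives

$$2\big[(K*\gamma)_N-(K*\gamma)_{N+1}\big]+r\sum_{|n|\le N}\gamma_n=c .$$

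Since $\sum\gamma_n=1$ and $K*\gamma$ is bounded, $c=r$. Consequently

$$|f|^2\,dM_r=r\,\frac{d\omega}{2\pi}. \tag{25}$$

It follows that $|f^r|^2=1/(1+W/r)$ for almost every pair $(r,\omega)$. Hence $|h|^2=F(W)<\infty$ almost everywhere, and $F$ is finite on $(0,\infty)$. By (19),

$$|W|\sqrt{F(W)}\le4\sigma\quad\text{almost everywhere}. \tag{26}$$

Thus $W$ is essentially bounded above, and the continuous function $|f|^2$ has no zero on $\mathbb T$. By (25), $M_r$ has density $r/|f|^2$. Wiener's lemma states that the reciprocal of a nonvanishing absolutely convergent Fourier series is again such a series. So $w$ is absolutely summable.

The continuity claims now follow from (14). For $\mu$-almost every finite $r$, the identity $(r+W)|f^r|^2=r$ holds on all of $\mathbb T$. This gives $W\ge-r_0$, and $W=0$ at $z=1$. Finally, $1/F$ is continuous on $[-r_0,\infty)$, by monotone and dominated convergence. Both sides of (24) are therefore continuous, and they agree almost everywhere. □

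LEMMA 6. *Let $D$ be analytic in $\mathbb D$ and real on $(-1,1)$. Suppose that $\limsup D(z_k)\le0$ whenever $z_k$ converges to a point of $\mathbb T$ and every $D(z_k)$ is real. Then $D\le0$ on $(-1,1)$. If all such sequences have $D(z_k)\to0$, then $D\equiv0$.*

*Proof.* The constant case is clear. Otherwise $D(\mathbb D)\cap\mathbb R$ is nonempty and open, so its supremum is not attained. A sequence $z_k$ along which real values of $D$ approach the supremum thus has a subsequence converging to a point of $\mathbb T$. Hence the supremum is at most zero. For the last claim, apply this to $D$ and $-D$. □

LEMMA 7. *If $G$ is the kernel of an equilibrium and $h^*$ is a fixed point of $\Phi$, then $h=h^*$.*

*Proof.* If $\mu$ is concentrated at $\infty$, both functions equal $\sqrt m$. Otherwise Lemma 5 applies. Stars denote objects associated with $h^*$. They also satisfy (24), and $W^*>0$ on $\mathbb T\setminus\{1\}$.

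*Case $m<\infty$.* Where $W\ge-r_0/2$ we have $F(W)\le2m$. The inequality $W<-r_0/2$ requires $r_0>0$, and there (26) bounds $F(W)$. Hence $F(W)$ is continuous, bounded, and bounded away from zero on $\mathbb T$.

By (12), $\log|h|$ extends continuously to $\overline{\mathbb D}$, with value $\frac12\log m$ at 1. The same holds for $h^*$. So $D=\log(h/h^*)$ is continuous on $\overline{\mathbb D}\setminus\{1\}$, and $\mathrm{Re}\,D\to0$ at 1.

Let $z_k\to\zeta\in\mathbb T$ with $D(z_k)$ real. If $\zeta=1$, then $D(z_k)\to0$. If $\zeta\ne1$, then $G(\zeta)$ and $G^*(\zeta)$ have the same argument. By (19), $b(W)=b(W^*)>0$ at $\zeta$. Thus $W=W^*$ and $|h|=|h^*|$ there, so $D(\zeta)=0$. Lemma 6 gives $D\equiv0$.

*Case $m=\infty$.* Now $r_0=0$ and $W\ge0$. Put $V=1/G=(1-z)h/\sigma$, which belongs to $H^2$. At points of $\mathbb T\setminus\{1\}$ where $G\ne0$, equation (24) gives $W>0$ and

$$\mathrm{Re}\,V=\frac{\Psi(W)}{2\sigma^2},\qquad(\mathrm{Im}\,V)^2=\frac{\xi F(W)}{\sigma^2}-\frac{\Psi(W)^2}{4\sigma^4}. \tag{27}$$

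These points have full measure. So $\mathrm{Re}\,V$ is the Poisson integral of the continuous function $\Psi(W)/2\sigma^2$, where $\Psi(0)=0$. It therefore extends continuously to $\overline{\mathbb D}$ and vanishes at 1. The same holds for $V^*$, which is bounded.

Put $D=V-V^*$, and let $z_k\to\zeta\in\mathbb T$ with $D(z_k)$ real. If $\zeta=1$, then $D(z_k)=\mathrm{Re}\,D(z_k)\to0$. If $\zeta\ne1$, note that $V(z_k)$ is bounded, because $\mathrm{Im}\,V(z_k)=\mathrm{Im}\,V^*(z_k)$. Hence $G(\zeta)\neq0$, and $\mathrm{Im}\,V(\zeta)=\mathrm{Im}\,V^*(\zeta)$. The last expression in (27) is strictly decreasing in $W$. Thus $W=W^*$ at $\zeta$, and $D(\zeta)=0$. Lemma 6 again gives $D\equiv0$. □

*Proof of Theorem 1 and Proposition 2.* Suppose that (6) holds. Take a fixed point $h$ from Lemma 3, its kernel $G\in\mathcal H$, and the optimal schedules from Lemma 2. They generate the spectral density $F(W)=|h|^2$, which is integrable by Lemma 4. Since $h$ is outer, it is the Wold factor of the flow. This is an equilibrium.

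Conversely, take any equilibrium. Then $F$ is finite, by Lemma 5 or trivially if all types are infinite. So $\Phi$ has a fixed point. By Lemmas 7 and 2, the equilibrium is the one built from that fixed point. This proves uniqueness, and Lemma 4 gives (6).

For (i), $\lim G_n=\lim_{z\uparrow1}(1-z)G(z)=\sigma/\sum h_n=\sigma/\sqrt m$ by Lemma 1. Part (ii) is (17), and (iii) is in Lemma 2. For (iv), if $h$ has mixing measure $\varrho$, then

$$\mathrm{Cov}(y_0,y_n)=\sum_kh_kh_{k+n}=\iint\frac{a^n}{1-aa'}\,\varrho(da)\varrho(da').$$

Finally, the solutions of (9) in $\mathcal H$ correspond exactly to the fixed points of $\Phi$. Formula (10) is (12) applied to Lemma 2. □

*Proof of the limit in Remark 1.* Restrict $\mu$ to $(1/j,\infty]$. The resulting functions $F_j$ increase to $F$ locally uniformly on $(0,\infty)$. By (21), their fixed points lie, for large $j$, in one compact set of the kind used in Lemma 3. The continuity argument there shows that every limit point is a fixed point for $F$. Under (6) that point is unique, so the kernels converge term by term. □

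*Proof of Proposition 1.* The case $r=\infty$ is immediate. Otherwise the stated kernel has $W=(1+\alpha)\lambda\xi$. Equation (7) says that $\theta(1-\alpha^2)=r\alpha$, so

$$1+\frac Wr=1+\frac{\alpha\xi}{(1-\alpha)^2}=\frac{|1-\alpha z|^2}{(1-\alpha)^2}.$$

Lemma 2 gives $f(z)=(1-\alpha)/(1-\alpha z)$, and hence $h=\sqrt m\,f$. Since $G(z)=\lambda(1-\alpha z)/(1-z)$, equation (5) holds. □

*Proof of Theorem 2.* One direction is Proposition 1. Suppose that $G$ is rational. By (S4), its mixing measure has finite support. If there are atoms in $(0,1)$, let $a_1$ be the largest and put $t_1=(1-a_1)^2/a_1$. Otherwise put $a_1=0$ and $t_1=\infty$. By (16), $W$ is rational and maps $(-t_1,0)$ onto $(-\infty,0)$ with positive derivative.

The Stieltjes function $S=F\circ W$ satisfies

$$S(\xi)=\frac{\sigma^2}{\xi\,G(z)G(1/z)},\qquad\xi=2-z-1/z, \tag{28}$$

so it is rational in $\xi$. The interval $-t_1<\xi<0$ corresponds to $1<z<1/a_1$, where $G(z)$ and $G(1/z)$ are finite. Thus $S$ has no zero in this interval. A rational Stieltjes function has a zero between any two consecutive poles, so $S$ has at most one pole there.

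It follows that $F=S\circ W^{-1}$ continues analytically, with real values, across the negative axis except at one point at most. By (S4), the restriction of $\mu$ to $(0,\infty)$ is zero or a point mass.

It remains to treat $\mu(\{\infty\})>0$. Then $S(\xi)\to\mu(\{\infty\})>0$ as $\xi\downarrow-t_1$. If $t_1<\infty$, this contradicts (28), because $G$ has a pole at $1/a_1$ and $G(a_1)>0$. So $G=c_0+c_1/(1-z)$ with $c_0,c_1\ge0$, and $S=\sigma^2/[c_1^2+c_0(c_0+c_1)\xi]$. A nonzero limit forces $c_0=0$. Then $S$ and $F$ are constant, and $\mu$ is concentrated at $\infty$. □

*Proof of Theorem 3.* Condition (6) holds because $\nu<2/3$. By (18) and dominated convergence, $F(u)\sim Au^{-\nu}$ as $u\downarrow0$. Since $F$ is convex, this also gives $-uF'(u)/F(u)\to\nu$.

*Step 1: the angle $\psi$ stays away from zero.* For small $v$, the identity $S=F(W)$ and (23) give

$$\frac{d\log W}{d\log v}\le\frac{4\kappa}\nu\le\frac{16\sin\psi}\nu .$$

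Since $0\le d\log b/d\log u\le1$, equation (22) implies

$$\frac{d\log\sin\psi}{d\log v}\le\frac{16\sin\psi}{\nu}-1.$$

Thus, whenever $\sin\psi<\nu/16$, it rises as $v$ falls. It is therefore bounded away from zero as $v\downarrow0$. Put $\psi_0=\pi\beta/2$. From (22) and the asymptotics of $F$,

$$|h(e^{i\omega})|\sim B\,\omega^{-\beta}\Big(\frac{\sin\psi}{\sin\psi_0}\Big)^{-\beta},\qquad\omega\downarrow0. \tag{29}$$

*Step 2: rescaling.* Define $H_\epsilon(s)=\epsilon^\beta h(1-\epsilon s)/B$, a member of $\mathcal S$. The Stieltjes functions with $g(1)=1$ have no zeros off $(-\infty,0]$ and form a compact family for locally uniform convergence there. Moreover, $(1-e^{i\epsilon\omega})/\epsilon\to-i\omega$. By (29) and Step 1, $H_\epsilon(1)$ is thus bounded above and away from zero as $\epsilon\downarrow0$.

The limit points of $H_\epsilon$ consequently form a nonempty compact set $\mathcal L\subset\mathcal S$. It is invariant under $H\mapsto c^\beta H(c\,\cdot)$ for every $c>0$. For $H\in\mathcal L$ put $D_H(s)=\log(s^\beta H(s))$. Passing to the limit in (29), with $\Theta=\arg H(-i\omega)\in(0,\pi/2]$, gives

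$$D_H(-i\omega)=-\beta\log\frac{\sin\Theta}{\sin\psi_0}+i(\Theta-\psi_0),\qquad\omega>0.$$

By this formula and its complex conjugate, zero is the only real value that $D_H$ can take on the imaginary axis.

The set $\{D_H(s):H\in\mathcal L,\ \mathrm{Re}\,s\ge0,\ s\neq0\}$ is compact, because invariance allows us to take $|s|=1$. Let $t=D_H(s)$ be a real element of largest modulus, and suppose that $t\ne0$. Then $\mathrm{Re}\,s>0$. By maximality and the open mapping theorem, $D_H$ is constant. It then takes the value $t$ on the imaginary axis, a contradiction. Hence every $D_H$ vanishes on the positive axis, and

$$h(1-\epsilon)\sim B\epsilon^{-\beta},\qquad G(1-\epsilon)\sim\frac\sigma B\,\epsilon^{-(1-\beta)}. \tag{30}$$

*Step 3: coefficients.* Karamata's theorem states that, for a nonnegative monotone sequence and $c,p>0$, the relation $a(1-\epsilon)\sim c\epsilon^{-p}$ is equivalent to $a_n\sim cn^{p-1}/\Gamma(p)$ (Bingham, Goldie and Teugels, 1987, Corollary 1.7.3). It gives the first relation in (11), and $h_n\sim Bn^{\beta-1}/\Gamma(\beta)$. By dominated convergence of Riemann sums,

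$$\sum_kh_kh_{k+n}\sim\frac{B^2n^{2\beta-1}}{\Gamma(\beta)^2}\int_0^\infty t^{\beta-1}(1+t)^{\beta-1}dt,$$

which is the second relation.

*Step 4: horizons.* By (30) and compactness, $H_\epsilon(s)\to s^{-\beta}$ locally uniformly off $(-\infty,0]$. Hence $\psi\to\psi_0$, and (22) gives

$$F(W)\sim B^2\omega^{-2\beta},\qquad W\sim k\,\omega^{1+\beta},\qquad k=\frac{2\sigma\sin\psi_0}{B}. \tag{31}$$

Put $\tau=(k/r)^{1/(1+\beta)}$. In (10), take $z=e^{-s/\tau}$ and substitute $\omega=u/\tau$. Since $W/\omega^{1+\beta}$ is bounded on $(0,\pi]$, dominated convergence gives, as $r\downarrow0$,

$$\mathbb E[e^{-sN_r/\tau}]\to\exp\left\{-\frac1\pi\int_0^\infty\frac{s\,\log(1+u^{1+\beta})}{s^2+u^2}du\right\}.$$

The limit tends to one as $s\downarrow0$ and to zero as $s\to\infty$. It is therefore the Laplace transform of a positive, finite random variable. Note that $1/(1+\beta)=1-\nu/2$.

*Step 5: the converse.* If $G_n\sim cn^{-\beta}$, Karamata's theorem gives (30) for some $B>0$, and (31) follows as in Step 4. Hence $F(u)\sim Au^{-\nu}$ for some $A>0$, with $\nu=2\beta/(1+\beta)$.

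By (18), the monotone functions $t\mapsto\epsilon^\nu T(\epsilon t)$, $0<\epsilon\le1$, are bounded by a fixed multiple of $1+t^{-\nu}$. By Helly's theorem, every sequence $\epsilon\downarrow0$ has a subsequence along which they converge. Each limit $T_0$ satisfies

$$\int_0^\infty \frac{T_0(t)}{(t+u)^2}\,dt=Au^{-1-\nu},\qquad u>0.$$

The left side is the Laplace transform of $s\mapsto s\int_0^\infty e^{-st}T_0(t)dt$, so it determines $T_0$. Thus $T_0(t)=Ct^{-\nu}$ with $C=A\sin(\pi\nu)/(\pi\nu)$, and $T(r)\sim Cr^{-\nu}$. □

*Proof of Proposition 3.* (i) The cost $I(f)$ is linear in the sequence $\sum_kf_kf_{k+n}$. The $\mu$-integral of this sequence is $\mathrm{Cov}(y_0,y_n)=\sum_kh_kh_{k+n}$. All terms are nonnegative, and $(G*h)_n=\sigma$ for $n\ge0$ by (5). Therefore

$$\int I(f^r)\mu(dr)=I(h)=\sigma\sum h_n=\sigma\sqrt m.$$

(ii) By (18), $F_1\le F_2$, so $b_1\le b_2$. Put $D=\log(h^{(1)}/h^{(2)})$. It is continuous on $\overline{\mathbb D}$ and vanishes at 1. If $D$ is real at another point of $\mathbb T$, then (19) gives $b_1(W_1)=b_2(W_2)$ there. Hence $W_1\ge W_2$ and $F_1(W_1)\le F_2(W_2)$, so $D\le0$ at that point. Lemma 6 gives $D(0)\le0$. The claim follows from $G_0=\sigma/h(0)$. □

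*Proof of Proposition 4.* Either set of data determines $h$ and $G$, through (12) and (5). It therefore determines $W$ and $F(W)=|h|^2$. Since $W$ is continuous and strictly increasing in $\xi$, the function $F$ is known on an interval. Analyticity and (S4) then determine $\mu$. □
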